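# ALMOST SURE IDENTIFICATION OF MATÉRN STATE SPACE MODELS FROM ANY TAME SCALAR SENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of a non-linear state space model from one scalar output. The dimension, the dynamics, the sensor, the covariance of the non-degenerate Gaussian state noise and the law of the observation noise are all unknown. We construct a class of bounded dynamics, independent of the sensor, within which the joint law of four consecutive outputs determines all of these, up to affine coordinates and an offset. The sensor can be any non-constant smooth function with bounded derivatives and a mild tameness property at infinity. It may read one coordinate, or vanish outside a small ball. The class has probability one under Gaussian process priors made of a smooth mean and a rapidly damped Matérn field of any finite smoothness ν > p² + 2, where p is the state dimension. A companion result holds, for each such sensor, within an open dense set of Hölder dynamics. Uniqueness is proved within these classes, which exclude maps having bounded derivatives of all orders.

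**Keywords:** non-linear state space models, identifiability, delay embedding, Gaussian process priors, oscillatory integrals.

## 1 Introduction

Many methods of non-linear signal analysis start from the equations

$$S(n+1)=F(S(n))+\varepsilon(n),\qquad x(n)=G(S(n))+\eta(n), \tag{1}$$

with hidden state $S(n)\in\mathbb R^p$ and scalar measurement $x(n)$. Michel, Hero and Badel [14] approach identification and prediction for (1) through a tree-structured histogram of delay vectors. The usual justification for delay vectors is the embedding theorem [15, 17], which calls for $2p+1$ delays, a generic sensor $G$, and no noise. With state noise, each step introduces $p$ new random variables and yields one measurement, so the state cannot be reconstructed. We ask whether the histogram still determines the *model*, and how many delays are needed.

Existing theory uses additional information. The stochastic embedding theorem of Stark *et al.* [16] treats the noise sequence as given, and the measure-theoretic version of [5] concerns deterministic dynamics. Wieck-Sosa and Shalizi [18] treat models with finitely many parameters. Generic identifiability is known for finite hidden state spaces [1]. For continuous states, Hu and Schennach [9] and Hu and Shum [10] assume that certain conditional expectation operators are injective. Gassiat, Le Corff and Lehéricy [8] allow unknown observation noise, but to recover the chain they observe every coordinate. Other results require an injective or weakly injective sensor [3], a state which is a function of a window of outputs [6], or a known state process [2]. Gaussian process state space models are routinely fitted with more states than outputs, and their lack of identifiability is a recognized difficulty [7].

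The contributions of this paper are as follows.

1. We define *resolving* pairs $(F,G)$ by a deterministic condition. Among resolving models of the same type, with non-degenerate Gaussian state noise, the law of four consecutive outputs determines the model (Theorem 1). The window length does not depend on $p$, and the i.i.d. observation noise is arbitrary.
2. Almost every $F$ drawn from a damped Matérn prior of smoothness $\nu>p^2+2$ is resolving with *all tame sensors simultaneously* (Theorem 2). The sensor need not be generic, and may be chosen after $F$.
3. For each tame sensor and each non-integer $\nu>1$, the resolving maps contain an open dense subset of the bounded $C^\nu$ maps having a limit at infinity (Theorem 3).
4. On σ-compact families of resolving models, one output record suffices to estimate the model, including its dimension, consistently (Corollary 2).

Several ideas are borrowed. The use of past and future as conditionally independent views, followed by diagonalization, comes from [1, 9]. Frequency averaging over one realization of a random field was used in inverse scattering by Lassas, Päivärinta and Saksman [12]. Our linearization is an elementary form of Bony's [4], and Lemma 2 adapts the zero-set argument of [8].

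Section 2 specifies the models. Section 3 gives the uniqueness theorem, and Section 4 shows that its hypothesis is typical. Section 5 contains applications. The proofs are in the Appendix.

## 2 Problem statement

### 2.1 Dynamics and noise

The map $F:\mathbb R^p\to\mathbb R^p$ is $C^1$ and has a finite limit $F(\infty)$ as $|s|\to\infty$. The $\varepsilon(n)$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. The $\eta(n)$ are i.i.d., independent of the state, and have an arbitrary law. Since $F$ is bounded, the state satisfies Doeblin's condition. We take it to be in its unique stationary regime.

### 2.2 Sensors and equivalent models

A level $t\in\mathbb R$ is *good* for $G$ if there are an open interval $J\ni t$ and a constant $A$ such that

$$|\nabla G(s)|\ge A^{-1}(1+|s|)^{-A}\quad\text{whenever }G(s)\in J .$$

The good levels form an open set. A sensor $G:\mathbb R^p\to\mathbb R$ is *tame* if it is $C^\infty$ and non-constant, each derivative of positive order is bounded, and the good levels are dense in $\mathbb R$.

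The last condition only restricts behavior at infinity. It holds for non-constant affine sensors. By Sard's theorem it also holds if $|G|\to\infty$ or if $G$ has a limit at infinity.

We mark the objects of a second model by primes. Two models are *equivalent* if $p=p'$ and there are an affine bijection $\tau(s')=Ms'+b$ and a constant $c$ with

$$F\circ\tau=\tau\circ F',\qquad \Sigma=M\Sigma'M^T,\qquad G'=G\circ\tau+c,\qquad \eta'\overset{d}{=}\eta-c .$$

Equivalent models have the same output law. The converse needs a hypothesis, since one can always append a subsystem which does not influence the sensor.

## 3 Identification from Four Outputs

### 3.1 Resolving pairs

An *amplitude* is a finite sum

$$\Phi(s,y)=\sum_i a_i(s)\,\chi_i(G(s))\,H_i(y)$$

of real functions, where the $a_i$ are Schwartz functions, the $H_i$ are smooth, and the $\chi_i$ are smooth with compact support in the good levels. Put

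$$I_\Phi(\lambda)=\int e^{i\lambda G(s)}\Phi(s,F(s))\,ds,\qquad h_\Phi(s)=\nabla_y\Phi(s,F(s)).$$

We measure the decay of $I_\Phi$ in one of two ways:

$$[I]_{1,\gamma}=\limsup_{\lambda\to\infty}\lambda^\gamma|I(\lambda)|,\qquad
[I]_{2,\gamma}=\limsup_{\Lambda=2^n\to\infty}\Big(\frac1\Lambda\int_\Lambda^{2\Lambda}\lambda^{2\gamma}|I(\lambda)|^2d\lambda\Big)^{1/2}.$$

A point $s_0$ is *pinned* if $\nabla G(s_0)\neq0$, $DF(s_0)$ is invertible, $F(s_0)\ne F(\infty)$, and no other point has the same value of $(G,F)$.

**Definition.** Let $q\in\{1,2\}$ and let $G$ be tame. The pair $(F,G)$ is *$q$-resolving* if it has a pinned point and there are $\gamma>0$, $C\ge1$ and a weight $w$ such that, for every amplitude,

$$C^{-1}\|h_\Phi\|_{L^q(w\,ds)}\le [I_\Phi]_{q,\gamma}\le C\|h_\Phi\|_{L^q(w\,ds)} . \tag{2}$$

The weight must be continuous and positive on $\{\nabla G\ne0\}$, and polynomially bounded on $G^{-1}(K)$ for each compact set $K$ of good levels.

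This property does not involve the noises, and it is invariant under affine changes of coordinates. Informally, every component of $F$ has fine structure of the same order across the level sets of $G$.

### 3.2 The uniqueness theorem

**Theorem 1** *Consider two models as in Section 2 whose pairs are $q$-resolving for the same $q$. Their dimensions, exponents and weights may differ. If $(x(1),x(2),x(3),x(4))$ has the same law in both, then the models are equivalent.*

The mechanism is the following. After the observation noise is removed, Fourier coefficients of the four-dimensional histogram in its second variable are integrals $I_\Phi$. By (2), their decay measures a norm on functions of the hidden state. Two models with the same histogram are therefore linked by a bounded invertible operator. We show that this operator comes from a map between the state spaces, and that the Gaussian noise forces the map to be affine.

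## 4 Typical Dynamics Are Resolving

### 4.1 Gaussian process dynamics

Let $\mathcal R_p$ be the set of maps $F$ as in Section 2.1 for which $(F,G)$ is 2-resolving for *every* tame $G$.

Let $W:\mathbb R^p\to\mathbb R^p$ be a stationary centered Gaussian field with independent Matérn components of smoothness $\nu$. We normalize it by

$$E\Big|\int u\cdot W\Big|^2=(2\pi)^{-p}\int|\hat u(\xi)|^2(1+|\xi|^2)^{-\gamma}d\xi,\qquad \gamma=\nu+p/2 .$$

**Theorem 2** *Let $\nu>p^2+2$. Let $F_0$ have bounded derivatives of all orders and a limit at infinity, and let $\psi>0$ be a Schwartz function. Then $F=F_0+\psi W$ belongs to $\mathcal R_p$ almost surely. On one event of probability one, for all tame $G$ and all amplitudes,*

$$[I_\Phi]_{2,\gamma}^2=\int\psi^2|h_\Phi|^2|\nabla G|^{-2\gamma}ds . \tag{3}$$

Theorems 1 and 2 give the main result.

**Corollary 1** *Among all models of Section 2 with $F\in\bigcup_p\mathcal R_p$ and an arbitrary tame sensor, the law of four consecutive outputs determines the model up to equivalence. Every prior in Theorem 2 gives this set of dynamics probability one.*

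### 4.2 Hölder dynamics

Let $\nu=r+\alpha$, with $r\ge1$ an integer and $0<\alpha<1$. Let $\mathcal F^\nu$ be the Banach space of maps with finite $C^\nu(\mathbb R^p)$ norm and a limit at infinity.

**Theorem 3** *For each tame $G$, there is an open dense set of $F\in\mathcal F^\nu$ for which $(F,G)$ is 1-resolving.*

Here the set of dynamics depends on the sensor.

## 5 Examples and Applications

### 5.1 Illustrative examples

Take $G(s)=s_1$. Corollary 1 says that one noisy coordinate determines the number of hidden coordinates and their equations of motion, up to equivalence.

Next take a non-zero smooth $G$ supported in an arbitrarily small ball. The same four-dimensional law determines $F$ on all of $\mathbb R^p$, including the region where the sensor reads zero.

In both cases the four-dimensional histogram determines the law of the whole output process within the class. It therefore determines the minimum mean square error predictor for every memory length and horizon, when the output has finite variance. That predictor may itself use more than four past values.

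### 5.2 Estimation from one record

For fixed $p$, give models the topology of uniform convergence of $F$, locally uniform convergence of $G$, convergence of $\Sigma$, and weak convergence of the law of $\eta$. Take the disjoint union over $p$.

**Corollary 2** *Let $\mathcal M$ be a countable union of compact sets of $q$-resolving models, with $q$ fixed. There is an estimator based on $x(1),\dots,x(N)$ which, for every true model in $\mathcal M$, almost surely converges to its equivalence class. The estimated dimension is eventually correct.*

Borel probability measures on Polish spaces are tight, so each prior in Theorem 2 is carried by a σ-compact subset of $\mathcal R_p$. Thus one family $\mathcal M$ can contain almost every draw from a given prior in each dimension, together with all non-constant affine sensors, all $\Sigma$, and all integrable observation noises.

## 6 Conclusions

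For almost every draw from the priors considered here, the law of four outputs of any tame sensor identifies the model within a fixed class of full probability. This gives a meaning to identification from delay histograms when the state cannot be reconstructed.

The theorems do not exclude a non-resolving competitor with the same output law. They do not cover $F$ with bounded derivatives of all orders, for which $I_\Phi$ decays faster than any power. They also do not cover degenerate state noise, as in a threshold autoregression written in companion form. We give no convergence rate, and we do not know whether three outputs suffice.

## Appendix

In Lemmas 1 and 2 and the proof of Theorem 1, we choose coordinates in which both state noises are standard Gaussian. Write $\varphi$ for the standard Gaussian density and $z_n=G(S(n))$. For bounded Borel $f$ on $\mathbb R$ and $g$ on $\mathbb R^2$, define

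$$a_f(s)=E\big[f(z_{-1})\,\varphi(s-F(S(-1)))\big],$$

$$b_g(m)=\int g\,dP_m=\iint g(G(s),G(u))\,\varphi(s-m)\,\varphi(u-F(s))\,ds\,du .$$

Thus $P_m$ is the law of $(z_1,z_2)$ given $F(S(0))=m$. Both $a_f$ and $b_g$ are real analytic, $a_f$ is a Schwartz function, and $a_1>0$ is the stationary density. By the Markov property,

$$E[f(z_{-1})f_0(z_0)g(z_1,z_2)]=\int a_f\,f_0(G)\,b_g(F)\,ds . \tag{4}$$

Let $g_*$ be the indicator of a half-line whose endpoint is interior to the range of $G$. Then $b_*=\varphi*(g_*\circ G)$ is analytic and non-constant. It equals $b_g$ for $g(z_1,z_2)=g_*(z_1)$.

Being pinned is stable under small changes of the point and $C^1$-small changes of $F$. Otherwise there would be competing points with the same value of $(G,F)$. They stay bounded because $F(s_0)\ne F(\infty)$, so they tend to $s_0$, contradicting the invertibility of $DF(s_0)$. Since $F$ and $G$ are open maps near a pinned point, we can choose one with $\nabla b_*(F(s_0))\ne0$ and with $G(s_0)$ in any prescribed open dense set.

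**Lemma 1** *Let $(F,G)$ be resolving.*

*(a) Suppose $a$ is an analytic Schwartz function, $H$ is analytic, and $\int a\,f(G)H(F)\,ds=0$ for all bounded Borel $f$. Then $a=0$ or $H$ is constant. If $a=a_1$, then $H=0$.*

*(b) The functions $a_f$ are dense in the Schwartz space.*

*(c) For $m\ne\tilde m$, the $2p+2$ signed measures $P_m,\partial_jP_m,P_{\tilde m},\partial_jP_{\tilde m}$ are linearly independent. In particular $T_m=\operatorname{span}_j\partial_jP_m$ has dimension $p$, and each of $P_m$ and $T_m$ determines $m$.*

*Proof of Lemma 1*

(a) Take a pinned point at a good level, and $\chi$ non-zero at that level. The amplitude $a\,\chi(G)H(y)$ has $I_\Phi=0$. By (2), $a\,\nabla H(F)=0$ near the point. If $a\neq0$, then $\nabla H$ vanishes on an open set, so $H$ is constant. For $a=a_1$, the choice $f=1$ shows that the constant is zero.

(b) Let a tempered distribution annihilate every $a_f$, and let $H$ be its convolution with $\varphi$. Then $H$ is analytic and $\int a_1f(G)H(F)=0$ for all $f$. Hence $H=0$. As $\hat\varphi$ has no zeros, the distribution is zero.

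(c) Test a linear relation against $f(z_1)g_*(z_2)$. This gives $\int a\,f(G)\,b_*(F)=0$, where $a$ is the corresponding combination of $\varphi(\cdot-m)$, $\varphi(\cdot-\tilde m)$ and their first derivatives. By (a), $a=0$. These Gaussian functions are linearly independent, so the relation is trivial. □

**Lemma 2** *Under the hypotheses of Theorem 1, after moving a constant from $\eta$ to $G$, the two models have the same law of $(z_{-1},z_0,z_1,z_2)$ and the same observation noise law.*

*Proof of Lemma 2*

Since $G$ grows at most linearly, $\Psi(u,v)=Ee^{i(uz_0+vz_1)}$ is entire of order at most two.

For each complex $v$, the function $\Psi(\cdot,v)$ is not identically zero. Otherwise Lemma 1(a), applied to the real and imaginary parts of $H=\varphi*e^{ivG}$, gives $H=0$. The Laplace transform of $\varphi e^{ivG}$ would then vanish, which is impossible. The same holds for $\Psi'$.

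The characteristic functions of the noises are non-zero near the origin. Equality of the output laws, stationarity and analytic continuation give

$$\Psi'(u,v)=R(u)R(v)\Psi(u,v),\qquad R(u)=\Psi'(u,0)/\Psi(u,0).$$

By the preceding paragraph, $R$ has neither zeros nor poles. Hadamard's factorization theorem and the symmetry $R(-u)=\overline{R(u)}$ for real $u$ yield $R(u)=\exp(icu-\beta u^2/2)$ with $c,\beta$ real. Exchanging the models if necessary, assume $\beta\ge0$.

Suppose $\beta>0$. The law of $(z_0',z_1')$ is then a Gaussian convolution, so $E[\chi(z_0')e^{i\lambda z_0'}g_*'(z_1')]$ decays faster than any power of $\lambda$. By (4), this is $I_\Phi$ for $\Phi=a_1'\chi(G')b_*'(y)$. For suitable $\chi$ we have $h_\Phi\neq0$, contradicting (2).

Thus $\beta=0$, and shifting by $c$ makes $R=1$. The noise characteristic functions now agree near zero. The characteristic functions of $(z_{-1},\dots,z_2)$ therefore agree near zero, and everywhere by analyticity. Finally, the noise characteristic functions agree off the discrete zero set of $\Psi(\cdot,0)$, hence everywhere. □

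**Lemma 3** *Let $D\subset\mathbb R^p$ be a ball and $E\subset\mathbb R^p$ a measurable set. Let $\tau:E\to D$ and $\rho:E\to\mathbb R\setminus\{0\}$ be measurable, and suppose that $\tau^{-1}(O)$ has positive measure for every non-empty open $O\subset D$. Let $m_0,\dots,m_{p+1}$ be distinct, with $m_0,\dots,m_p$ affinely independent. Let $m_0',\dots,m_{p+1}'$ be distinct and let the matrices $L_i$ be invertible. Suppose that for all $i$ and almost all $s'\in E$,*

$$\rho(s')\,(\tau s'-m_i)\,\varphi(\tau s'-m_i)=L_i(s'-m_i')\,\varphi(s'-m_i'). \tag{5}$$

*Then, on a set of positive measure, $\rho$ is constant and $\tau$ agrees with an isometry.*

*Proof of Lemma 3*

Set $\theta_i=\varphi(s'-m_i')/(\rho\,\varphi(\tau s'-m_i))$. For non-zero constants $C_i$,

$$\tau s'-m_i=\theta_iL_i(s'-m_i'),\qquad \theta_i/\theta_0=C_ie^{R_i}, \tag{6}$$

where $R_i=\langle s',m_i'-m_0'\rangle-\langle\tau s',m_i-m_0\rangle$.

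We first show that $R_1,\dots,R_p$ are constant on a set of positive measure. We use two classical facts. An analytic identity valid on a set of positive measure holds throughout the connected domain. Also, if a function of one variable and its exponential are both algebraic, then it is constant.

Let $p\ge2$. Choose $O$ disjoint from the lines joining $m_0$ to the other $m_i$. On $\tau^{-1}(O)$, the vectors $L_0(s'-m_0')$ and $L_i(s'-m_i')$ are linearly independent, and

$$\theta_0L_0(s'-m_0')-\theta_iL_i(s'-m_i')=m_i-m_0 .$$

Solving this system shows that $\theta_0$, $\theta_i$, $\tau$ and $R_i$ agree there with rational functions. The second identity in (6) extends to a ball. Restriction to lines shows that $R_i$ is constant.

Let $p=1$. Put $e_i(s)=(s-m_i)e^{m_is}$ and $k_i(s)=(s-m_i)^{-1}+m_i$, so that $k_i$ is the logarithmic derivative of $e_i$. Define $e_i',k_i'$ in the same way from $m_i'$. By (5), $(e_i/e_0)(\tau s')$ is a non-zero constant multiple of $(e_i'/e_0')(s')$ for $i=1,2$.

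Choose an interval $O$, avoiding the $m_i$, on which $e_1/e_0$ has an analytic inverse. On a set of positive measure, $\tau$ then agrees with an analytic function on an interval, and both identities extend to that interval. Take logarithmic derivatives and divide:

$$\frac{k_1-k_0}{k_2-k_0}(\tau s')=\frac{k_1'-k_0'}{k_2'-k_0'}(s').$$

The rational function on the left has a pole at $m_1$, so it is non-constant. Hence $\tau$ is algebraic. By (6), so are $R_1$ and $e^{R_1}$, and $R_1$ is constant.

In both cases, the vectors $m_i-m_0$, $1\le i\le p$, form a basis. So $\tau$ is affine and the ratios $\theta_i/\theta_0$, $i\le p$, are constant on a set of positive measure. By (6), both $\theta_0(s'-m_0')$ and $\theta_0(s'-m_1')$ are affine there. Subtracting shows that $\theta_0$ is affine. Its product with $s'-m_0'$ is also affine, so $\theta_0$ is constant.

The linear part $M=\theta_iL_i$ of $\tau$ is therefore invertible, and the affine extension of $\tau$ sends $m_i'$ to $m_i$ for $i\le p$. Constancy of $R_i$ gives $M^TM(m_i'-m_0')=m_i'-m_0'$. Thus $M$ is orthogonal, and $\rho=1/\theta_0$. □

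*Proof of Theorem 1*

By Lemma 2, the expectations (4) agree in the two models. Write $v_g=\nabla b_g\circ F$ and $v_*=\nabla b_*\circ F$. These vector fields are bounded and continuous. By Lemma 1(c), the vectors $v_g(s)$ span $\mathbb R^p$ at each $s$, even if $g$ is restricted to the countable family $\mathcal G$ of indicators of rational rectangles.

**Step 1: an operator between the models.** Choose a pinned point $s_0$ of the first model such that $v_*(s_0)\ne0$ and $G(s_0)$ is good for both sensors. Choose a smooth $\chi\ge0$ with $\chi(G(s_0))>0$ and compact support in the common good levels. Put

$$\Omega=\{\chi(G)>0\},\qquad d\mu=\chi(G)^qw\,ds,$$

and define $\Omega',\mu'$ likewise. The set $\Omega'$ is non-empty because $z_0$ and $z_0'$ have the same law.

By (4), the amplitudes $\sum_ia_{f_i}G^{n_i}\chi(G)b_{g_i}(y)$, with $n_i\in\{0,1\}$, give the same function $I_\Phi$ as their primed counterparts.

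A vector space is not the union of two proper subspaces, so some $g$ has $v_g\not\equiv0$ on $\Omega$ and $v_g'\not\equiv0$ on $\Omega'$. For $\Phi=a_1\chi(G)b_g(y)$, both $[I_\Phi]_{q,\gamma}$ and $[I_\Phi]_{q,\gamma'}$ are then finite and positive. Hence $\gamma=\gamma'$, and (2) gives, with uniform constants,

$$\Big\|\sum_ia_{f_i}G^{n_i}v_{g_i}\Big\|_{L^q(\mu)}\asymp\Big\|\sum_ia'_{f_i}(G')^{n_i}v'_{g_i}\Big\|_{L^q(\mu')} . \tag{7}$$

The ranges of $F$ and $F'$ have compact closure. Hence there are finitely many $g_j$ for which $\sum|v_{g_j}|$ and $\sum|v'_{g_j}|$ are bounded away from zero. Applying (7) to each gives $\|a_f\|\asymp\|a_f'\|$. By Lemma 1(b), the map $a_f\mapsto a_f'$ extends to a bounded invertible operator $U:L^q(\mu)\to L^q(\mu')$.

Passing to limits in (7), we obtain for arbitrary $a^{(i)}\in L^q(\mu)$

$$\sum_ia^{(i)}G^{n_i}v_{g_i}=0\quad\Longleftrightarrow\quad\sum_i(Ua^{(i)})(G')^{n_i}v'_{g_i}=0 . \tag{8}$$

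In particular $U(Ga)=G'\,Ua$.

**Step 2: dimension and supports.** Call a compact set $K\subset\Omega$ *small* if there are $g_1,\dots,g_p\in\mathcal G$ such that the $v_{g_j}$ form a basis at every point of $K$. Every point of $\Omega$ has a small neighborhood. On $K$, write $v_g=\sum_jc_{g,j}v_{g_j}$ with continuous coefficients. For $a$ supported in $K$, (8) gives

$$(Ua)\,v_g'=\sum_jU(c_{g,j}a)\,v'_{g_j}\qquad(g\in\mathcal G). \tag{9}$$

So the $v'_{g_j}$ span $\mathbb R^{p'}$ almost everywhere on $\{Ua\ne0\}$. Thus $p'\le p$, and by symmetry $p'=p$.

It follows that every such $Ua$ vanishes almost everywhere outside the set where the $v'_{g_j}$ form a basis. On that set define $c'_{g,j}$ in the same way. Then (9) says that $U(c_{g,j}a)=c'_{g,j}Ua$.

Let $c$ be the countable list of functions $(G,(c_{g,j}))$, and define $c'$ likewise. For a polynomial $Q$ in finitely many entries and every $n\geq1$,

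$$\|Q(c')^n\,Ua\|\le\|U\|\,\|a\|\,\max_K|Q(c)|^n .$$

Therefore $|Q(c')|\le\max_K|Q(c)|$ almost everywhere on $\{Ua\neq0\}$, simultaneously for all $Q$ with rational coefficients. This forces $c'(s')\in c(K)$. Otherwise finitely many coordinates would separate $c'(s')$ from the compact set $c(K)$, and Weierstrass approximation would give a polynomial violating the inequality.

The functionals $g\mapsto c_{g,j}(s)$ form the basis of $T_{F(s)}$ dual to $g_1,\dots,g_p$. We have shown that for almost every $s'$ with $Ua(s')\ne0$ there is $s\in K$ with

$$G'(s')=G(s),\qquad T'_{F'(s')}=T_{F(s)} . \tag{10}$$

**Step 3: a map between states.** Let $D$ be a small closed ball around $s_0$, consisting of pinned points, on which $v_*\ne0$. Its list $c$ is injective on $D$, by Lemma 1(c). Set $\rho=U1_D$ and $E=\{\rho\ne0\}$. After removing a null set from $E$, define $\tau=c^{-1}\circ c':E\to D$.

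By the Stone–Weierstrass theorem, for continuous $a$ the function $U(a1_D)$ equals $\rho\,(a\circ\tau)$ on $E$ and vanishes elsewhere. Since $U$ is injective, $\tau^{-1}(O)$ has positive measure for every non-empty open $O\subset D$.

If $a$ is supported in a small compact subset of $\Omega\setminus D$, then $Ua=0$ almost everywhere on $E$. Otherwise (10) and Lemma 1(c) would give a point outside $D$ with the same value of $(G,F)$ as the pinned point $\tau s'$. Such functions span a dense subspace of $L^q(\Omega\setminus D,\mu)$. Consequently, for every continuous $a\in L^q(\mu)$,

$$Ua=\rho\,(a\circ\tau)\quad\text{almost everywhere on }E. \tag{11}$$

We use the same $g_*$ in both models. By (10), $v_*'\neq0$ on $E$.

**Step 4: the map is an isometry.** Since $F$ is a local diffeomorphism on $D$, we can choose $u_0',\dots,u_{p+1}'\in E$ such that the points $m_i=F(\tau u_i')$ satisfy the conditions of Lemma 3. Put $m_i'=F'(u_i')$. We have $T_{m_i}=T'_{m_i'}$. So the $m_i'$ are distinct, and there are invertible matrices $L_i$ with $\nabla b_g(m_i)=L_i\nabla b_g'(m_i')$ for all $g$.

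Take $g=f_0(z_1)g_*(z_2)$. Let $a$ be a component of $(s-m_i)\varphi(s-m_i)$, and let $a'$ be the same component of $L_i(s'-m_i')\varphi(s'-m_i')$. Then

$$\int a\,f_0(G)\,b_*(F)=\int a'f_0(G')\,b_*'(F')\quad\text{for all bounded } f_0 .$$

By (4), the pair $(a_f,a_f')$ satisfies the same identity. Subtract, take $f_0(t)=\chi(t)e^{i\lambda t}$, and apply (2):

$$\|(a'-a_f')v_*'\|_{L^q(\mu')}\le C\|(a-a_f)v_*\|_{L^q(\mu)} .$$

Letting $a_f\to a$ gives $(a'-Ua)v_*'=0$. Together with (11), this is (5). By Lemma 3, on a set of positive measure $\rho$ is constant and $\tau$ agrees with an isometry.

**Step 5: globalization.** Write $\tau$ and $\rho$ for this isometry and this constant. By (11) and analyticity, $a_f'=\rho\,(a_f\circ\tau)$ on all of $\mathbb R^p$. Integrating with $f=1$ gives $\rho=1$. Change coordinates so that $\tau$ is the identity.

Now (4) and Lemma 1(b) give $f_0(G)b_g(F)=f_0(G')b_g'(F')$ for all bounded continuous $f_0$ and all $g$. Hence $G=G'$ and $P_{F(s)}=P'_{F'(s)}$ for every $s$.

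Let $\bar P_m$ be the first marginal of $P_m$. Then

$$P_m=\int\varphi(s-m)\,\delta_{G(s)}\otimes\bar P_{F(s)}\,ds,$$

and the right side is the same in both models. Thus $P_m=P_m'$ for all $m$. So $P_{F(s)}=P_{F'(s)}$, and Lemma 1(c) gives $F=F'$. □

We turn to Theorem 2. Write $V=\nabla G/|\nabla G|^2$, so that $e^{i\lambda G}=(i\lambda)^{-1}V\cdot\nabla e^{i\lambda G}$. Fix a non-integer $\nu_1<\nu$ close to $\nu$ and a small $\delta>0$, both depending only on $p$ and $\nu$. Put $k=p^2+1$ and, for $\Lambda=2^n$, put $\kappa=\Lambda^{1-\delta}$.

Choose a smooth even function $\vartheta$ with compact support and values in $[0,1]$, equal to one on the unit ball. Let $W^<$ be $W$ filtered by the multiplier $\vartheta(\xi/\kappa)$, and let $W^>=W-W^<$. By Kolmogorov's continuity theorem and stationarity, the $C^{\nu_1}$ norm of $W$ on the unit ball around $s$ is almost surely $O(1+|s|)$. The usual mollifier estimates give, with random constants,

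$$|W^>|+\kappa^{-1}|DW^>|\le C(1+|s|)\kappa^{-\nu_1},\qquad|D^jW^<|\le C_j(1+|s|)\kappa^j . \tag{12}$$

For an integer $A$, let $\mathcal C_A$ be the set of pairs $(G,h)$, with $h$ a real vector field, such that:

- $\|h\|_{C^k}\le A$;
- $|G(0)|$ and the derivatives of $G$ of orders $1,\dots,3k$ are bounded by $A$;
- $|\nabla G(s)|\ge A^{-1}(1+|s|)^{-A}$ on the support of $h$.

Define

$$X_\Lambda(G,h)^2=\frac1\Lambda\int_\Lambda^{2\Lambda}\lambda^{2\gamma}\Big|\int e^{i\lambda G}\psi h\cdot W^>ds\Big|^2d\lambda,\qquad N(G,h)^2=\int\psi^2|h|^2|\nabla G|^{-2\gamma}ds .$$

**Lemma 4** *Almost surely, $X_\Lambda(G,h)\to N(G,h)$ for all $(G,h)\in\bigcup_A\mathcal C_A$ simultaneously.*

*Proof of Lemma 4*

Fix $A$ and write $a=\psi h$. All estimates below are uniform over $\mathcal C_A$. Constants multiplying $\delta$ in exponents depend only on $p$ and $\nu$.

**Mean.** For $\lambda\in[\Lambda,2\Lambda]$, put $u=ae^{i\lambda G}$ and

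$$Q(\zeta)=(1-\vartheta(\lambda\zeta/\kappa))^2(\lambda^{-2}+|\zeta|^2)^{-\gamma}.$$

The second moment of $\lambda^\gamma\int u\cdot W^>$ is $(2\pi)^{-p}\int|\hat u(\xi)|^2Q(\xi/\lambda)\,d\xi$. By Plancherel's theorem and Taylor's formula,

$$(2\pi)^{-p}\!\int|\hat u|^2e^{i\langle y,\xi\rangle/\lambda}d\xi=\int u(s+y/\lambda)\cdot\overline{u(s)}\,ds=\int|a|^2e^{i\langle y,\nabla G\rangle}ds+O\Big(\frac{1+|y|^2}\lambda\Big).$$

The function $Q$ vanishes for $|\zeta|\le\Lambda^{-\delta}/2$. Its derivatives of order at most $p+3$ have $L^1$ norm $O(\Lambda^{C\delta})$, so $\int(1+|y|^2)|\hat Q(y)|\,dy=O(\Lambda^{C\delta})$. By Fourier inversion, the second moment equals

$$\int|a|^2Q(\nabla G)\,ds+O(\Lambda^{C\delta-1}).$$

We have $Q(\zeta)\le|\zeta|^{-2\gamma}$, with locally uniform convergence to this bound away from zero. As $\psi$ decreases rapidly, $EX_\Lambda^2\to N^2$ uniformly.

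**Concentration.** The variable $X_\Lambda$ is the norm of a Gaussian vector in $L^2([\Lambda,2\Lambda],d\lambda/\Lambda)$. Its pairing with a unit vector has the form $\int B(G)\,a\cdot W^>$, where $\int|B|^2\le C\Lambda^{2\gamma-1}$ by Plancherel's theorem. The second moment of this pairing is at most

$$\kappa^{-2\gamma}\int|a|^2|B(G)|^2\le\kappa^{-2\gamma}\,\|B\|_2^2\int|\operatorname{div}(|a|^2V)|\le C\Lambda^{2\gamma\delta-1}.$$

The first inequality is an integration by parts against a primitive of $|B|^2$. Gaussian concentration for norms [13] now gives

$$P(|X_\Lambda-EX_\Lambda|>t)\le2\exp(-ct^2\Lambda^{1-2\gamma\delta}). \tag{13}$$

In particular $\operatorname{Var}X_\Lambda\to0$, so $EX_\Lambda\to N$ uniformly.

**A net.** On a unit cube, the unit ball of $C^j$ has a uniform $t$-net of log-cardinality $O(t^{-p/j})$ [11]. Choose a deterministic finite subset of $\mathcal C_A$ which approximates every pair on $\{|s|\le\Lambda^\delta\}$, with error $\Lambda^{-3p/4}$ in $h$ and $\Lambda^{-1-3p/4}$ in $G$. Since

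$$\frac{3p^2}{4k}<\frac34,\qquad\frac{p(1+3p/4)}{3k}<\frac34,$$

its log-cardinality can be taken to be $O(\Lambda^{3/4+C\delta})$. Apply (13) with $t=\Lambda^{-1/20}$, a union bound, and the Borel–Cantelli lemma. Almost surely, $X_\Lambda-N\to0$ uniformly on these nets.

By (12) and the decay of $\psi$, replacing a pair by its net point changes $X_\Lambda$ by $O(\Lambda^{\gamma-3p/4}\kappa^{-\nu_1})$. This tends to zero, because $\gamma=\nu+p/2$.

Finally, for a fixed pair, the net points converge to it locally uniformly. Their sensor gradients also converge, since second derivatives are bounded. By dominated convergence, their values of $N$ tend to $N(G,h)$. □

*Proof of Theorem 2*

At each rational point, $DF$ has a non-degenerate Gaussian law. So $DF$ is almost surely invertible on an open dense set. We work on the event where this, (12) and Lemma 4 hold. Let $G$ be any tame sensor and put $F^<=F_0+\psi W^<$.

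**The norm identity.** For an amplitude $\Phi$, Taylor's formula gives

$$\Phi(s,F)=\Phi(s,F^<)+\psi h_\Phi\cdot W^>+\text{remainder}.$$

The remainder has $L^1$ norm $O(\kappa^{-2\nu_1})=o(\Lambda^{-\gamma})$. For $\lambda\in[\Lambda,2\Lambda]$, integrating by parts $j$ times along $V$ bounds the contribution of $\Phi(s,F^<)$ to $I_\Phi(\lambda)$ by $O((\kappa/\Lambda)^j)$. This is $o(\Lambda^{-\gamma})$ for large $j$. The pair $(G,h_\Phi)$ lies in some $\mathcal C_A$, so Lemma 4 proves (3). This is (2) with $w=\psi^2|\nabla G|^{-2\gamma}$.

**A pinned point.** Choose a non-empty open set $O$ on which $DF$ is invertible and $G$ takes good values. By Sard's theorem, $F(O)$ contains a regular value of $F$ other than $F(\infty)$. Its preimage is finite. Over a small ball $Y$ around it, the full preimage consists of disjoint inverse branches $\sigma_1(Y),\dots,\sigma_l(Y)$, with $\sigma_1(Y)\subset O$ and $F(\infty)\notin Y$.

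Suppose no point of $\sigma_1(Y)$ is pinned. The relatively closed sets $\{G\circ\sigma_1=G\circ\sigma_j\}$, $j\ge2$, then cover $Y$, so one has interior. After shrinking $Y$ and relabeling, $G\circ\sigma_1=G\circ\sigma_2$ on $Y$. For a non-zero $\theta\in C_c^\infty(Y)$, the integrals

$$J_j(\lambda)=\int_{\sigma_j(Y)}e^{i\lambda G}\theta(F)|\det DF|\,ds=\int\theta\, e^{i\lambda G\circ\sigma_j}dy,\qquad j=1,2,$$

are equal.

Put $F_t=F^<+t\psi W^>$ for $0\le t\le1$. For large $\Lambda$, the restrictions of $\theta(F_t)$ to each branch are supported in a fixed compact subset of it. Piola's identity gives

$$\partial_t[\theta(F_t)\det DF_t]=\operatorname{div}[\theta(F_t)\operatorname{adj}(DF_t)\,\psi W^>].$$

Multiply by $e^{i\lambda G}$, integrate in $t$, and integrate by parts in $s$. The term at $t=0$ is negligible, as above. By (12), replacing $F_t$ by $F$ in the remaining integrand gives

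$$\frac{J_j(\lambda)}{-i\lambda}=\int e^{i\lambda G}\psi h_j\cdot W^>ds+O(\kappa^{1-2\nu_1}),$$

where

$$h_j=1_{\sigma_j(Y)}\operatorname{sign}(\det DF)\,\theta(F)\operatorname{adj}(DF)^T\nabla G .$$

The error is $o(\Lambda^{-\gamma})$, so $X_\Lambda(G,h_1-h_2)\to0$. The fields $h_j$ are $C^k$, since $\nu>k+1$. They are non-zero and have disjoint compact supports in $\{\nabla G\neq0\}$. Thus $N(G,h_1-h_2)>0$, contradicting Lemma 4. □

*Proof of Theorem 3*

Put $w=|V|^\nu$, and let $\|h\|$ denote the norm of $L^1(w\,ds)$. Consider $C^1$ vector fields $h$ supported over a compact set of good levels, with $h$ and $Dh$ rapidly decreasing. Define

$$Y_\lambda(F,h)=\lambda^\alpha\int e^{i\lambda G}\,h\cdot D^rF[V,\dots,V]\,ds,\qquad Y(F,h)=\limsup_{\lambda\to\infty}|Y_\lambda(F,h)| .$$

Integrate $I_\Phi$ by parts $r$ times. The terms not containing $D^rF$ are $C^1$, so they admit one more integration by parts. Hence $[I_\Phi]_{1,\nu}=Y(F,h_\Phi)$.

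**Upper bound.** Let $Z_\lambda(s)$ be the mollification of $Z=D^rF$ at radius $|V(s)|/\lambda$. Then

$$|Z-Z_\lambda|\le C\|F\|_{C^\nu}(|V|/\lambda)^\alpha,\qquad|DZ_\lambda|\le C\|F\|_{C^\nu}(|V|/\lambda)^{\alpha-1}(1+|DV|/\lambda).$$

Estimate the contribution of $Z-Z_\lambda$ directly, and that of $Z_\lambda$ after one integration by parts. This gives

$$Y(F,h)\le C\|F\|_{C^\nu}\|h\|. \tag{14}$$

Let $\mathcal U$ be the set of $F$ for which there is $c>0$ with $Y(F,h)\ge c\|h\|$ for all $h$. By (14) and the linearity of $Y_\lambda$ in $F$, this set is open. Its members satisfy (2).

**Density.** Choose a countable set of smooth compactly supported fields which is dense in our class for $\|\cdot\|$. List it as $h_1,h_2,\dots$, with each member repeated infinitely often. Choose smooth fields $u_j$, compactly supported in $\{\nabla G\ne0\}$, with $|u_j|\le1$ and $\int w\,h_j\cdot u_j\ge\|h_j\|/2$. Set

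$$W_j=\lambda_j^{-\nu}\,w\,u_j\cos(\lambda_jG).$$

As $\lambda_j\to\infty$, we have $\|W_j\|_{C^r}\to0$ and $|Y_{\lambda_j}(W_j,h_j)|\to\frac12\int w\,h_j\cdot u_j$.

The α-Hölder quotient of $D^rW_j$ at distance $d$ is at most $C_j\min\{(\lambda_jd)^{1-\alpha},(\lambda_jd)^{-\alpha}\}$. When $\lambda_jd$ stays in a compact subset of $(0,\infty)$, the leading term bounds this quotient by

$$\sup_{t>0}\,t^{-\alpha}\min(2,t)+o(1)\le2+o(1),$$

where $t$ stands for $\lambda_jd\,|\nabla G|$. We can therefore choose the $\lambda_j\to\infty$ successively so that:

- $\|W_j\|_{C^r}\le2^{-j}$, and $|Y_{\lambda_i}(W_j,h_i)|\le2^{-j}$ for $i<j$;
- $|Y_{\lambda_j}(W_j,h_j)|\ge\|h_j\|/5$;
- the Hölder quotient of $D^rW_j$ is at most 3, and is at most $2^{-j}$ outside an interval of distances, these intervals being pairwise disjoint.

For every choice of signs, $\tilde W=\sum_j\pm W_j$ then lies in $\mathcal F^\nu$ and has norm at most 5.

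Given $F$ and $t>0$, choose the signs successively so that

$$\Big|Y_{\lambda_j}\Big(F+t\sum_{i\le j}\pm W_i,\;h_j\Big)\Big|\ge t\|h_j\|/5 .$$

This is possible because $\max_\pm|u\pm v|\ge|v|$. The later terms contribute at most $t2^{-j}$. So $Y(F+t\tilde W,h)\ge t\|h\|/5$ on the dense set, and by (14) for every $h$. Thus $\mathcal U$ is dense.

**A pinned point.** We saw that having a pinned point is an open condition. For density, take $s_0$ at a good level and perturb $F$ so that $DF(s_0)$ is invertible. Then $F$ is injective on a ball $D$ around $s_0$, and remains so under small $C^1$ perturbations. The level set of $s_0$ is a hypersurface, so

$$F(\{G=G(s_0)\}\setminus D)\cup\{F(\infty)\}$$

has measure zero. An arbitrarily small smooth perturbation supported in $D$ moves $F(s_0)$ off this set, which makes $s_0$ pinned. Intersecting the two open dense sets proves the theorem. □

*Proof of Corollary 2*

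For laws on $\mathbb R^4$, let $d$ be the $L^2(\varphi)$ distance between their characteristic functions. The law of four outputs depends continuously on the model for this distance. Indeed, the transition kernels converge uniformly in total variation, and Doeblin's condition then gives convergence of the stationary laws.

Let $d_N$ be the distance between the true law and the empirical law of the four-dimensional delay vectors. Geometric mixing gives $Ed_N^2\le C/N$. By Markov's inequality and the Borel–Cantelli lemma, $d_N\le N^{-1/5}$ eventually along the squares. Between consecutive squares, $d_N$ changes by $O(N^{-1/2})$. So almost surely $d_N<N^{-1/6}$ for all large $N$.

Write $\mathcal M$ as an increasing union of compact sets $\mathcal M_j$, and fix a countable dense list in each. Take the least $j$ for which a listed model has its law at distance less than $N^{-1/6}$ from the empirical law, and return the first such model. If there is none, return a fixed model.

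If the true model is in $\mathcal M_{j_0}$, the estimates eventually lie in this compact set. Every limit point has the true law of four outputs, and so is equivalent to the true model by Theorem 1. □
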